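\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\W}{\mathord{\circ}}
\newcommand{\B}{\mathord{\bullet}}

\title{Singles and couples:\\ A short proof that the balanced redistricting game is a tie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the balanced redistricting game of Mixon and Villar, two parties with equally many voters alternately place voters into $2j$ districts of size $2m+1$, with no geometric constraints.
Mixon and Villar proved that optimal play produces a tie when $m>14j$.
We give a short proof that needs no relation between $m$ and $j$.
It uses one strategy, which works for either player.
\end{abstract}

\section{Introduction}

A party that draws the voting districts can often win more seats than its vote warrants.
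One remedy for such \textbf{partisan gerrymandering} is to have the two parties draw the map together by playing a game.
Pegden, Procaccia and Yu~\cite{PegdenPY:17} designed a game of this kind, but it favors the first player when there are few districts.
Mixon and Villar~\cite{MixonV:18} then proposed \textbf{Utility Ghost}, in which each move assigns one unit of population to a district.
Their main theorem concerns an evenly split electorate, $2j$ districts of $2m+1$ voters, and no geometric constraints.
It states that optimal play gives each party $j$ seats, provided $m>14j$.

The second player can secure $j$ seats by mirroring~\cite[Lemma~2]{MixonV:18}.
The difficulty lies with the first player, whose opponent may use up his voters by putting them where they do him no good.
The proof in~\cite{MixonV:18} selects $j$ target districts afresh before every move, checks by induction that the resulting strategy is legal, and shows that a score rises in every round.
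That rate of progress is slightly too slow.
A further estimate on the early rounds makes up the difference, and this is where $m>14j$ enters.
The closest later work we know of is by Liang and Amenta~\cite{LiangA:24}.
They use a similar score to show that a minority party with $n$ voters, moving first, can win $q$ seats if $n\geq q(2m+2)$.
For $q=j$, this asks for $j$ more voters than a party has in the balanced game.\footnote{The tie theorem is quoted in~\cite{LiangA:24} without its hypothesis on $m$. The argument recalled there is mirroring, which protects only the second player.}

In this paper, we prove that the game is a tie for all $j$ and $m$.
Both earlier scoring strategies have a player place only his own voters while pursuing his targets.
Ours begins by placing voters of both parties, in a way that leaves him ahead in $j$ districts with \textit{enough unplaced voters of his own to fill those districts completely}.
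From there, a direct count finishes the proof.
There is no ranking or reselection of targets, no early-round estimate, and no separate argument for the second player.

Two ingredients are borrowed.
Answering a voter of one party with a voter of the other comes from the mirror strategy in~\cite{MixonV:18}.
The closing count, in which each round spends at most two voters and puts at least one to use, is the idea behind~\cite[Lemma~5]{MixonV:18} and~\cite[Lemma~6]{LiangA:24}.
Our contribution is the opening that makes this count sufficient, and no result from either paper is assumed.
The next section describes the game, Section~3 gives the proof, and Section~4 discusses unequal electorates.

\section{The balanced redistricting game}

We use the balls-and-bins formulation from~\cite{MixonV:18}.
For positive integers $j$ and $m$, the \textbf{$(j,m)$-balanced redistricting game} has $2j$ bins of capacity $2m+1$, together with a common supply of $j(2m+1)$ white balls and $j(2m+1)$ black balls.
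The players, White and Black, move alternately, and either may start.
A move takes a ball of \textit{either} color from the supply and puts it in a bin that is not full.
Once all bins are full, White wins those with at least $m+1$ white balls, and Black wins the others.
The game is a tie if each wins $j$ bins.

Here is an example with $j=3$ and $m=1$.
White starts and follows the strategy of the next section.
Each row shows the bins after one of his moves.
\[
\begin{array}{cc|cccccc}
\text{Black plays}&\text{White plays}&1&2&3&4&5&6\\ \hline
&\W\text{ in }1&\W&&&&&\\
\B\text{ in }2&\W\text{ in }3&\W&\B&\W&&&\\
\B\text{ in }2&\W\text{ in }3&\W&\B\B&\W\W&&&\\
\W\text{ in }2&\B\text{ in }3&\W&\B\B\W&\W\W\B&&&\\
\W\text{ in }4&\B\text{ in }5&\W&\B\B\W&\W\W\B&\W&\B&\\ \hline
\W\text{ in }6&\W\text{ in }1&\W\W&\B\B\W&\W\W\B&\W&\B&\W\\
\W\text{ in }1&\W\text{ in }4&\W\W\W&\B\B\W&\W\W\B&\W\W&\B&\W
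\end{array}
\]
The opening ends with the fifth row.
White then leads in bins $1$, $3$ and $4$, which have four free places in total, and four white balls remain.
Black wastes two of them, but the other two are all that White needs.

\section{Theory}

\begin{theorem}[Main result]
\label{thm.main}
For all positive integers $j$ and $m$, and whoever moves first, each player can guarantee at least $j$ bins in the $(j,m)$-balanced redistricting game.
Hence optimal play ends in a tie.
\end{theorem}

Write $|A|$ for the number of balls in a bin $A$, and define its \textbf{margin} $d(A)$ to be its number of white balls minus its number of black balls.
Since the capacity is odd, \textit{a full bin has odd margin}.
During the opening, White keeps the nonempty bins partitioned into \textbf{groups} of two kinds:
\begin{itemize}
\item
A \textbf{single} is a bin $A$ with $d(A)=1$.
\item
A \textbf{couple} is a pair of bins $(A,B)$ with $d(A)=-d(B)>0$ and $|A|\geq|B|$.
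\end{itemize}
In both cases, we call $A$ the \textbf{head} of the group.
A couple holds $(|A|+|B|)/2$ balls of each color, and so every group, of either kind, satisfies
\begin{equation}
\label{eq.group}
\#\{\text{black balls in the group}\}
\leq\#\{\text{white balls in the group}\}
\leq|A|
\leq 2m+1.
\end{equation}
Table~\ref{table.opening} gives White's replies during the opening.

\begin{table}[ht]
\begin{framed}
\begin{itemize}
\item[(a)]
If Black played in an empty bin, play the opposite color in another empty bin.
\item[(b)]
If Black played in a single, play the opposite color in the same bin.
\item[(c)]
If Black played in a couple $(A,B)$ and now $d(B)=0$, play white in $B$.
\item[(d)]
If Black played in a couple $(A,B)$ and still $d(B)<0$, play the opposite color in $A$, or in $B$ if $A$ is full.
\end{itemize}
\end{framed}
\caption{\label{table.opening}White's strategy while there are fewer than $j$ groups. ``Opposite'' refers to the color of the ball that Black has just played.}
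\end{table}

\begin{lemma}
\label{lem.opening}
Whoever moves first, White can ensure that after one of his moves, the nonempty bins are partitioned into exactly $j$ groups.
\end{lemma}

\begin{proof}
If White starts, he plays a white ball and creates one single.
If Black starts, we begin with no groups.
Now suppose that Black is to move and that the nonempty bins form fewer than $j$ groups.
Then at least two bins are empty, so the game is not over.
Ignoring the supply of balls for the moment, we check that White's reply has room and restores the partition.
\begin{itemize}
\item[(a)]
A second empty bin exists, and the two bins become a new couple.
\item[(b)]
Black has made the margin even, so the bin has room.
The reply returns the margin to $1$.
\item[(c)]
Black has raised $d(B)$ from $-1$ to $0$, so $d(A)=1$ and $B$ has room.
The reply turns the couple into two singles.
\item[(d)]
After Black's move, the couple holds an odd number of balls, so its bins are not both full.
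The reply restores $d(A)=-d(B)$.
If it goes in $A$, then $d(B)$ remains negative, and $A$ has gained at least as many balls as $B$ in this round.
Otherwise $A$ is full, so $|A|\geq|B|$ and $d(A)$ is odd; since $d(A)$ was positive and has fallen by at most $1$, it is still positive.
Either way, $(A,B)$ remains a couple.
\end{itemize}
In each case, the number of groups stays the same or grows by one, so it is still at most $j$.
By~\eqref{eq.group}, the new position has at most $j(2m+1)$ balls of each color, which means that the ball White needed was in the supply.
The game is finite and cannot end while there are fewer than $j$ groups, so the number of groups reaches $j$.
\end{proof}

\begin{lemma}
\label{lem.endgame}
Suppose that after one of White's moves, $T$ is a set of $j$ bins with positive margins, and at most $\sum_{A\in T}|A|$ white balls have been played in total.
Then White can win every bin in $T$.
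\end{lemma}

\begin{proof}
A bin in $T$ with $w\leq m$ white balls is \textbf{unfinished}, and its \textbf{need} is $m+1-w$.
If such a bin has positive margin, then it holds at most $2w-1$ balls, and so it has at least $2(m+1-w)\geq2$ free places.
Let $N$ be the total need of the unfinished bins, and let $R$ be the number of white balls in the supply.
By hypothesis,
\[
R
\geq j(2m+1)-\sum_{A\in T}|A|
=\sum_{A\in T}\big(2m+1-|A|\big)
\geq 2N.
\]

White maintains two conditions after each of his moves: $R\geq2N$, and every unfinished bin has positive margin.
Suppose these hold, Black moves, and some bin is still unfinished.
Before Black's move, we had $R\geq2$, and every unfinished bin had at least two free places.
Thus White can play white in whichever unfinished bin he likes.
He chooses the bin Black just used if it is unfinished, and any unfinished bin otherwise.
Over this round, no unfinished bin loses margin, $R$ falls by at most $2$, and $N$ falls by at least $1$.
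Both conditions therefore persist until $N=0$, when every bin in $T$ has at least $m+1$ white balls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
White forms $j$ groups by Lemma~\ref{lem.opening}.
Let $T$ be the set of their heads, all of which have positive margin.
Summing~\eqref{eq.group} over the groups shows that at most $\sum_{A\in T}|A|$ white balls have been played, and so White wins $j$ bins by Lemma~\ref{lem.endgame}.
Since this holds whoever moves first, exchanging the colors gives Black the same guarantee.
\end{proof}

\section{Discussion}

Theorem~\ref{thm.main} contains the main theorem of~\cite{MixonV:18} and removes its hypothesis $m>14j$.
The proof also applies to unequal electorates, since it uses only that there are \textit{at least} $2j$ bins and \textit{at least} $j(2m+1)$ balls of each color.
Consider the same game with any number $k$ of bins of capacity $2m+1$ and with $k(2m+1)$ balls, of which $n$ have the minority color.
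If $n\geq q(2m+1)$ for a positive integer $q$, then both requirements hold with $q$ in place of $j$.
Hence the minority party can win $\lfloor n/(2m+1)\rfloor$ seats, its proportional share rounded down, whether it moves first or second.
This relaxes the condition $n\geq q(2m+2)$ in~\cite[Theorem~8]{LiangA:24}.

We have not determined the exact outcome of optimal play for unequal electorates.
Our strategy also relies on the freedom to put any voter in any district with room, so it gives no guarantee when districts must be contiguous or compact.

\end{document}
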